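# Training a perceptron by a correlated bit sequence: Generalization and storage capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ weights is trained by $P=\alpha N$ consecutive values of a stationary time series, placed on a ring, with $\alpha>1$. The series comes from a fixed source with short memory and non-vanishing spectrum, for instance a noisy teacher network with finitely many inputs. For convex costs of logistic type, with a penalty on the variance of the local field, we prove exact formulas for the limiting training and generalization errors. The overlap of the examples enters through two functions which are the same for all such sources. We deduce the storage capacity of each source, defined by bounded weights and vanishing linear cost.

## 1. Introduction

A network that has to forecast a time series usually sees a single record of it. The examples are cut from this record by a sliding window, so the desired output of one example belongs to the input of the next $N$. The basic question is how well the network predicts when the record is only a few windows long.

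For independent examples this question is well understood. Statistical mechanics gives the capacity and the learning curve of the perceptron (Cover 1965, Gardner 1988, Seung *et al* 1992). For convex costs many of these results are now theorems (Shcherbina and Tirozzi 2003, Sur and Candès 2019, Candès and Sur 2020).

Much less is known for time series. Eisenstein *et al* (1995) simulated a student learning the sequence of a teacher. Schröder, Kinzel and Kanter (1996) isolated the effect of the overlap by placing independent bits on a ring. Their simulations gave a capacity of $1.70\pm0.02$ instead of $2$, but the replica calculation could not be completed. The classical theory of autoregression requires $N/P\to0$ (Berk 1974, Ing and Wei 2005). For $N$ proportional to $P$, the spectra of related Toeplitz matrices are known (Bryc *et al* 2006, Basak *et al* 2014). There are also universality theorems for structured matrices (Dudeja *et al* 2023, Wang *et al* 2024, Gorini *et al* 2026) and for dependent examples (Esmaili Mallory *et al* 2025). To our knowledge, none covers outputs that reappear in a finite fraction of all inputs.

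Here we solve the learning problem on the ring for a general source with short memory. The source need not be Gaussian, linear or Markovian. The trained perceptron is described by an equation at a single site. In it the local field acquires a reaction term containing the present and the future of the sequence, although the perceptron reads only the past. We use a penalty on the variance of the field, which is ordinary weight decay for uncorrelated inputs. The source is kept fixed as $N\to\infty$.

Section 2 defines the model and states the learning curve. Section 3 treats the correlation matrix of the examples. Section 4 contains the main step, a signal to noise decomposition for nonlinear functions of the sequence. The learning curve is proved in Section 5 and the storage capacity is derived in Section 6.

## 2. Bit sequence

Let $g_{t,i}$ ($t\in\mathbb Z$, $i\ge1$) be independent standard Gaussians. As in Wu (2005), a source is a fixed function of the shifted noise,
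$$(S_t,Y_t)=F\big((g_{t+u,i})_{u,i}\big)\in\mathbb R\times\{-1,1\}.$$
Here $S_t$ is the input and $Y_t$ the desired output. For a bit sequence $Y_t=S_t$. We make two assumptions.

**(S1)** There is $C$ with the following property. For each $k\ge2$ there is a $C^2$ function $F_k=(S^k,Y^k)$ of the variables with $|u|,i\le k$ such that $|S^k|\le k$, $|Y^k|\le1$, its first and second partial derivatives are bounded by $k^C$, and $\mathbb E|F-F_k|^2\le Ck^{-6}$.

**(S2)** The spectral density of $S$ is bounded away from zero, and both outputs have positive probability.

The main example is a noisy teacher,
$$Y_t=S_t=\operatorname{sign}\big(T(S_{t-1},\dots,S_{t-n})+g_{t,1}\big),$$
with any real function $T$. This covers every binary Markov chain of finite order with positive transition probabilities. A run of $n$ large noise values erases the past. So, up to an exponentially small probability, $S_0$ is a function of $O(k)$ indicators $1\{g_{u,1}>c\}$. Extending this function multilinearly and smoothing the indicators over a width $k^{-7}$ gives (S1). The bits on a progression of step $n+1$ are independent given the others, with variances bounded below, which gives (S2).

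Put $m=\mathbb ES_0$. By (S1) the covariances are $O(|t|^{-3})$. The weighted Wiener–Lévy theorem and (S2) then give orthonormal linear innovations $\varepsilon_t$ with
$$\varepsilon_t=\sum_{j\ge0}a_j(S_{t-j}-m),\qquad S_t-m=\sum_{j\ge0}d_j\varepsilon_{t-j},\qquad \sum_j j(|a_j|+|d_j|)<\infty. \tag{1}$$

The values at $t=1,\dots,P$ are placed on a ring, and $N/P\to\theta=1/\alpha\in(0,1)$. The perceptron has the fields and the cost
$$h_t=b+\sum_{j=1}^Nw_j(S_{t-j}-m),\qquad E(w,b)=\frac1P\sum_t\ell(Y_th_t)+\frac\lambda2\,w^T\Sigma w, \tag{2}$$
where $\Sigma_{ij}=\operatorname{Cov}(S_i,S_j)$ and $\lambda>0$. We assume that $\ell$ is $C^3$ with bounded first three derivatives, that $\ell'<0<\ell''$, and that $\ell(+\infty)=0$. An example is the logistic cost $\ln(1+e^{-x})$.

The training error is the fraction of sites with $Y_th_t\le0$. The generalization error is the probability, given the training data, of a wrong output on an independent realization of the source.

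The answer involves two probability measures on $[0,\infty)$ that depend only on $\theta$. They are determined by
$$\int x^nd\mu=\sum_{\pi\in\mathfrak S_n}\operatorname{vol}\Big\{u\in(\mathbb R/\mathbb Z)^n:\sum_{i<l}u_{\pi(i)}-\sum_{i\le l}u_i\in[0,\theta],\ 1\le l\le n\Big\},$$
$$\int x^nd\nu={\sum_{\pi\in\mathfrak S_{n+1}}}'\operatorname{vol}\Big\{u\in(\mathbb R/\mathbb Z)^{n+1}:\sum_{i\le l}(u_{\pi(i)}-u_i)\in[0,\theta],\ 1\le l\le n\Big\}. \tag{3}$$
The prime omits permutations that preserve some $\{1,\dots,l\}$ with $1\le l\le n$. Section 3 shows that these measures exist. For $s>0$ define $A=A(s)$ and $B=B(s)$ by
$$\frac1{s+A}=\int\frac{d\mu}{x+s},\qquad\frac1{s+B}=\int\frac{d\nu}{x+s}.$$

Let $Y=Y_0$, and let $G$ be a standard Gaussian independent of the source. Every square integrable function $y$ of the noise and $G$ has an orthogonal decomposition
$$y=\mathbb Ey+y_-+y_++y_\perp+\mathbb E[yG]\,G.$$
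Here $y_-$ lies in the closed span of the $\varepsilon_t$ with $t<0$, and $y_+$ in that of the $\varepsilon_t$ with $t\ge0$. Put $y_L=y_-+y_+$ and write $\|\cdot\|$ for the $L^2$ norm.

The single-site equations concern a random variable $h\in L^2$ and a number $s>0$. With $y=-Y\ell'(Yh)$ and $\gamma=-\mathbb E[yG]$ they read
$$\mathbb Ey=0,\qquad\lambda(h-\mathbb Eh)=y_-+By_L+Ay_\perp+s\gamma G, \tag{4}$$
$$\gamma>0,\qquad\gamma^2=A'\|y_\perp\|^2+B'\|y_L\|^2. \tag{5}$$

**Theorem 1.** *Assume (S1), (S2), $\alpha>1$, $\lambda>0$, and let $\ell$ be as above. Equations (4) and (5) have a solution. Take any solution, and any $(w,b)$ whose cost exceeds the minimum by $o(1)$. The following limits hold in probability.*

*(a) The cost tends to $\mathcal E(\lambda)=\mathbb E\,\ell(Yh)+\frac12\mathbb E[yh]$.*

*(b) The empirical distribution of the stabilities $Y_th_t$ tends to the law of $Yh$, and the training error tends to $\mathbb P(Yh<0)$.*

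*(c) With $\Phi$ the Gaussian distribution function, the generalization error tends to*
$$\mathbb E\,\Phi\Big(-\frac{Y(\mathbb Eh+y_-/\lambda)}{\sqrt\Delta}\Big),\qquad\lambda^2\Delta=(A-sA')\|y_\perp\|^2+(B-sB')\|y_L\|^2. \tag{6}$$

Since approximate minimizers are allowed, $\Sigma$ may be replaced by any estimate that is consistent in operator norm.

Equation (4) can be rewritten as
$$h+\frac A\lambda Y\ell'(Yh)=\Lambda+\sigma G,\qquad\Lambda=\mathbb Eh+\frac{y_-}\lambda+\frac{B-A}\lambda\,y_L,\qquad\sigma=\frac{(s+A)\gamma}\lambda. \tag{7}$$
The term with $B-A$ is the reaction term mentioned in the Introduction. Multiplying (4) by $y$ and using (5) gives
$$\mathbb E[yh]/\lambda=\|y_-\|^2/\lambda^2+\Delta. \tag{8}$$

## 3. Perceptron: Correlation matrix

For vectors on the ring write $\langle u,v\rangle=P^{-1}\sum_tu_tv_t$, $\|u\|^2=\langle u,u\rangle$ and $(\tau u)_t=u_{t-1}$. The Euclidean norm is $|u|$, the unitary Fourier transform is $\hat u$, and matrices carry the operator norm. Put $k=\lceil\exp\sqrt{\ln P}\rceil$. Every fixed power of $k$ is $P^{o(1)}$, while $k$ exceeds every power of $\ln P$.

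We first replace the data by a smooth, nearly white sequence.

**Lemma 1.** *There are stationary sequences $\xi_t$ and $Y'_t\in[-1,1]$ on the ring with the following properties. Each value is a $C^2$ function of $k^{O(1)}$ noise variables within distance $5k^2$, bounded with its first two derivatives by $k^{O(1)}$. Moreover:*

*(i) $\mathbb E\xi_t=0$ and $\mathbb E\xi_t\xi_{t'}=1\{t=t'\}+O(2^{-k})$.*

*(ii) With probability tending to one, $\|\hat\xi\|_\infty\le C\sqrt{\ln P}$, $\|Y-Y'\|\le k^{-1/2}$, and all Fourier coefficients of $\xi-a*(S-m)$ have modulus at most $k^{-1/2}$. The convolution is cyclic.*

*(iii) If the same local rules are applied on $\mathbb Z$, then $Y'_0\to Y_0$ in $L^2$ and the spectral density of $\xi-\varepsilon$ tends uniformly to zero.*

*Proof.* The centred difference $S^{2l}-S^l$ is $4l$-dependent, is bounded by $6l$ and has variance $O(l^{-6})$. Its spectral density is therefore $O(l^{-5})$. Apply Bernstein's inequality in each residue class modulo $4l+1$. With probability $1-O(1/P)$, all Fourier coefficients of the difference are
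$$O\big(l^{-5/2}\sqrt{\ln P}+l^2P^{-1/2}\ln P\big).$$
Sum this over dyadic $l$ up to order $P^{1/5}$. The remainder is controlled by $P^{-1/2}\sum_t|S_t-S^l_t|$, whose mean is $O(P^{-1/10})$. Starting from $l=2$, the coefficients of $S-m$ are $O(\sqrt{\ln P})$. Starting from $l=k$, those of the centred $S-S^k$ are $O(k^{-2})$, and its spectral density is $O(k^{-5})$.

Close the noise into a ring, which changes $S^k$ and $Y^k$ at only $2k$ sites, and set $Y'=Y^k$. Filter the centred $S^k$ by $a_0,\dots,a_k$. The result has spectral density $1-\omega$, where $\omega=O(1/k)$ is a trigonometric polynomial of degree at most $3k$. Filter again by the Taylor polynomial of $(1-\omega)^{-1/2}$ of degree $k$, and call the result $\xi$. Its spectral density is $1+O(2^{-k})$. The total filter differs from $a$ by $O(1/k)$ at every frequency, which gives (ii) and (iii). ∎

We write $Z\prec z$ if every fixed $L^q$ norm of $Z$ is at most $P^{o(1)}z$, uniformly in suppressed site indices. This relation is preserved by products and by maxima over $P^{O(1)}$ indices. Put $\delta=P^{-1/2}$.

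The correlation matrix of the whitened examples is
$$H=\frac1P\sum_{j=1}^N(\tau^j\xi)(\tau^j\xi)^T.$$
For a polynomial $r$ put $\mu_P(r)=\mathbb E\,r(H)_{tt}$ and $\nu_{P,j}(r)=\mathbb E\langle\tau^j\xi,r(H)\tau^j\xi\rangle$. We abbreviate $\int r\,d\mu$ by $\mu(r)$.

**Lemma 2.** *For $t\ne t'$ and $i\ne j$ modulo $P$,*
$$\mathbb E\,r(H)_{tt'}\prec P^{-1},\qquad\mathbb E\langle\tau^i\xi,r(H)\tau^j\xi\rangle\prec P^{-1}.$$
*The numbers $\nu_{P,j}(r)$ are uniformly bounded, and $\mu_P(r)\to\mu(r)$. For fixed $j$, $\nu_{P,j}(r)$ tends to $\nu(r)$ if $j\le0$ and to $\nu_-(r)$ if $j\ge1$, where*
$$\int\frac{d\nu_-}{x+s}=\frac1{s+B+1}.$$
*All three measures have a finite exponential moment.*

*Proof.* Write
$$(H^n)_{t_0t_n}=P^{-n}\sum\prod_{l=1}^n\xi_{x_l}\xi_{y_l},\qquad x_l=t_{l-1}-j_l,\quad y_l=t_l-j_l,\quad1\le j_l\le N.$$
Given $t_0$, the sites $x_l,y_l$ determine all summation indices, and $\sum_l(x_l-y_l)=t_0-t_n$.

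Expand the expectation in cumulants. Singletons vanish, and the sites of a block must lie within distance $k^{O(1)}$. Partitions with fewer than $n$ blocks thus contribute $\prec1/P$. In a pairing we may take paired sites to be equal, by Lemma 1(i). If a pair joins two $x$'s or two $y$'s, the linear relation fixes its site up to two choices, and the contribution is $O(1/P)$. The remaining pairings have $y_l=x_{\pi(l)}$ and force $t_0=t_n$. They give Riemann sums for the first line of (3).

For $\langle\tau^i\xi,H^n\tau^j\xi\rangle$ add the sites $y_0=t_0-i$ and $x_{n+1}=t_n-j$. The relation becomes $\sum x_l-\sum y_l=i-j$, and the same argument applies. For $i=j$ and $y_{l-1}=x_{\pi(l)}$ the lags are
$$j_l=j+\sum_{l'\le l}(x_{\pi(l')}-x_{l'}).$$
The sum vanishes identically exactly when $\pi$ preserves $\{1,\dots,l\}$. Such permutations are excluded for fixed $j\le0$ and allowed for fixed $j\ge1$.

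All limiting moments are at most $(n+1)!$. They therefore determine measures on $[0,\infty)$ with an exponential moment. Cutting a permutation into indecomposable blocks shows that the moment series of the two Stieltjes transforms obey $\mathcal G_-=\mathcal G/(1+\mathcal G)$. The right side is the Stieltjes transform of a rank one perturbation, so by determinacy the identity holds for the measures. ∎

**Lemma 3.** *We have $\mu(0,\infty)=\theta$, and $\rho:=\nu(0,\infty)$ satisfies $0<\rho\le\theta$.*

*Proof.* Complex Gaussian white noise has exactly the pairings that survived above, so we may use it to compute $\mu$ and $\nu$. Then the $e_i=|\hat\xi_i|^2$ are independent exponentials of mean one. In this proof $\theta$ stands for $N/P$.

Let $\mathcal V$ be the space of polynomials $\sum_{j=1}^Nw_jz^j$ evaluated at the $P$-th roots of unity, and let $\Pi$ be its orthogonal projection. Then $\Pi_{ii}=\theta$. The nonzero eigenvalues of $H$ are those of the compression of $\operatorname{diag}(e)$ to $\mathcal V$. By interlacing, at most $\#\{i:e_i<x\}$ of them are below $x$. This gives the first claim. Also $\rho>0$, because $\nu$ has mean $\theta$.

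Let $K$ be the inverse of the compression, extended by zero. Its norm is integrable, being at most a $P$-dependent constant divided by the second smallest $e_i$. Let $p$ minimize $\sum e_i|p_i|^2$ over $1+\mathcal V$. Write a bar for the expectation averaged over $i$. Then $\overline p=1$ and $\overline{ep}=\overline{e|p|^2}=:1-\rho_P$, and weak convergence gives $\rho\le\liminf\rho_P$.

Both $x=p_i$ and $x=K_{il}$ satisfy $\partial x/\partial e_i=-K_{ii}x$. Integration by parts gives
$$\mathbb E[(1-e_i)x]=\mathbb E[e_iK_{ii}x].$$
Put $\beta=\overline{e_iK_{ii}^2}$. Taking $x=p_i$ and using Cauchy–Schwarz gives $\rho_P^2\le\beta(1-\rho_P)$. Taking $x=K_{ii}$ gives $\beta=\overline{K_{ii}}-\theta$. Finally $K\Pi=K$ and $K\operatorname{diag}(e)K=K$, so $x=K_{il}$ gives
$$\beta=\frac1P\,\mathbb E\sum_{i,l}e_iK_{ii}K_{il}\Pi_{li}\le\sqrt{\theta\beta(\beta+\theta)}.$$
Hence $\rho_P^2/(1-\rho_P)\le\beta\le\theta^2/(1-\theta)$, that is, $\rho_P\le\theta$. ∎

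With $r_s(x)=1/(x+s)$ we have
$$A'=\frac{\operatorname{Var}_\mu r_s}{\mu(r_s)^2}>0,\qquad A-sA'=\frac{\mu(xr_s^2)}{\mu(r_s)^2}>0, \tag{9}$$
and likewise for $B$ and $\nu$. Both measures have mean $\theta$ and an atom at zero. Hence $0<A,B\le\theta$, $A(0+)=0$, and $s^2A'$ and $s^2B'$ are bounded.

## 4. Perceptron: Signal and noise

We now determine how $H$ acts on vectors that are themselves functions of the sequence. Add an independent sequence $\eta_t$ of standard Gaussians to the noise, and put $\phi=(\xi,Y',\eta)$. A random vector or matrix is *stationary* if it is shifted when the noise is shifted. A *field* is a stationary vector.

We construct fields in a fixed number of steps, starting from $z=0$. Given $z$, a *reduced field* has the form
$$v_t=\psi(z_t,\phi_{t-J},\dots,\phi_{t+J}),\qquad\mathbb Ev_t=0,\qquad\mathbb E\,\partial_z\psi=0.$$
Here $J$ is fixed. The function $\psi$ is $C^2$, has derivatives of polynomial growth, and is Lipschitz in the arguments other than $Y'$. It may depend continuously on finitely many parameters that converge as $P\to\infty$, with these bounds uniform. For a polynomial $r$, the *noise* $z^+$ of $r(H)v$ is defined by
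$$r(H)v=\mu_P(r)\,v+\sum_{|j|\le k^3}\big(\nu_{P,j}(r)-\mu_P(r)\big)c_j\,\tau^j\xi+z^+,\qquad c_j=\mathbb E[v_t\xi_{t-j}]. \tag{10}$$
A multiple of $z^+$ may serve as the next $z$.

Put $\nu_+=\nu$ and $\nu_\perp=\mu$, and let the index $\iota$ run over $-,+,\perp$.

**Proposition.** *At a given site, these noises converge jointly to centred Gaussians independent of the source and of $\eta$. Denote the limit of a reduced field again by $v$, with $v_\perp=v-v_L$. In $\bigoplus_\iota L^2(\nu_\iota)\otimes L^2$ make the assignments*
$$r(H)v\mapsto\sum_\iota r\otimes v_\iota,\qquad z^+\mapsto\sum_\iota\big(r-\nu_\iota(r)\big)\otimes v_\iota, \tag{11}$$
*and let $H$ act as multiplication by $x$. The scalar products $\langle\cdot,\cdot\rangle$ of these fields, and of polynomials in $H$ applied to them, converge in mean to those of the assigned elements.*

For fair bits, the choice $v=\xi$ and $r(x)=x$ gives a signal $\theta$ and a Gaussian noise of variance $\theta+\theta^2$. This proves the Gaussian law of the Hebbian stabilities assumed by Schröder *et al* (1996).

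The proof controls vectors both in space and in frequency. Let $\partial$ denote the Jacobian with respect to all Gaussian variables. We repeatedly use the Gaussian inequality (Pisier 1986)
$$\|Z-\mathbb EZ\|_{L^q}\le C_q\big\|\,|\nabla Z|\,\big\|_{L^q}. \tag{12}$$
Say that a random vector $u$ has *size* $\epsilon$ if $\|\hat u\|_\infty\prec\epsilon$ and $\|\partial u\|\prec\epsilon$. A unit coordinate vector $\mathbf e_t$ has size $\delta$. There are three rules.

**(R1)** Let $C(u)v=\delta\,u*v$. Then $\|C(u)\|=\|\hat u\|_\infty$, the transform of $C(u)v$ is $\hat u\hat v$, and its Jacobian is $C(u)\partial v+C(v)\partial u$. So sizes multiply. Shifts and reflection preserve size. So does the restriction $I$ to the lags $1,\dots,N$, because its Fourier kernel has $\ell^1$ norm $O(\ln P)$.

**(R2)** By (12), a centred field with $\|\partial u\|\prec1$ has size $1$. Every field of size $1$ has $\mathbb Eu_t\prec\delta$ and $\|u\|_\infty\prec1$.

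**(R3)** Let $Q$ be stationary with $\|Q\|\prec1$, and let its rows have Jacobians of norm $\prec\delta$. Then its rows have size $\delta$, and the entries of $Q-\mathbb EQ$ are $\prec\delta$. Indeed, $\mathbb EQ$ is a circulant of norm $\prec1$, so its rows have Fourier coefficients $\prec\delta$, and (12) controls the fluctuations.

We need four kinds of stationary matrices, all of norm $\prec1$.

- $K$ is *regular* if $K$ and $K^T$ preserve size $\delta$.
- $Q$ is *diffuse* if its rows have size $\delta$ and its entries are $\prec\delta$.
- A *multiplier* is a diagonal matrix $D$ whose diagonal has a Jacobian of norm $\prec1$. It is centred if $\mathbb ED=0$.
- A *centred polynomial* is a matrix $M=r(H)-\mu_P(r)$.

Deterministic circulants of norm $\prec1$ are regular. Since $H=C(\xi)IC(\xi)^T$, polynomials in $H$ are regular by (R1). For a field $v$ of size $1$, let $K_v$ be the derivative of $Mv$ with respect to $\xi$, with $v$ held fixed. It is a sum of products of $I$, reflections and convolutions with vectors of size $1$, so it is regular too.

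**Lemma 4.** *A diffuse matrix stays diffuse when multiplied on the right by a multiplier or a shift. For centred polynomials $M_i$, centred multipliers $D_i$ and regular $K$, the matrices $M_0$ and $M_0D_1M_1\cdots M_{n-1}D_nK$ are diffuse.*

*Proof.* Let $u$ be a row of a diffuse matrix. The Jacobian of $Du$ is $D\,\partial u+\operatorname{diag}(u)\,\partial(\operatorname{diag}D)$, which has norm $\prec\delta$. So the first claim follows from (R3). The matrix $M_0$ is diffuse by Lemma 2 and (R3).

By induction on $n$, both $Q=M_0D_1\cdots M_{n-1}$ and $Q^T$ are diffuse. The rows of $QD_nK$ therefore have size $\delta$, and it remains to bound its mean entries. By stationarity each of them equals, for some $j$,
$$\frac1P\,\mathbb E\operatorname{tr}(QD_nK\tau^j)=\mathbb E\big[(D_n)_{00}\;(K^T\mathbf e_0)\cdot(\tau^jQ\mathbf e_0)\big].$$
Both vectors have size $\delta$, so their scalar product has a gradient of length $\prec\delta$. Since $D_n$ is centred, (12) shows that the expectation is $\prec\delta$. ∎

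Call a field $z$ *spread* if it has size $1$ and is a $C^2$ function of $\phi$ whose Jacobians with respect to $\xi$, $Y'$ and $\eta$ are diffuse. The next lemma is a form of the second order Poincaré inequality (Chatterjee 2009).

**Lemma 5.** *Let $z=(z^1_t,\dots,z^n_t)$ be values of spread fields, and let $Z$ be an independent centred Gaussian vector with the same covariance. Let $\Psi(z,g)$ depend on $k^{O(1)}$ noise variables. Assume that $\Psi$ and its first two derivatives are bounded by $k^{O(1)}$ times a polynomial of fixed degree in the Euclidean norm of its arguments. Then*
$$\mathbb E\Psi(z,g)-\mathbb E\Psi(Z,g)\prec\delta.$$
*If $v$ is a reduced field built from a spread field, then $\mathbb E[v_tz_t^i]\prec\delta$.*

*Proof.* Write $\nabla z^i_t=(\partial\phi)^Tu$, where $u$ consists of rows of diffuse matrices. Each component of $\phi$ depends on $k^{O(1)}$ noise variables, and each variable affects $k^{O(1)}$ components. Hence
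$$\|\nabla z_t^i\|_\infty\prec\delta,\qquad\|\nabla^2z_t^i\|=\Big\|(\partial\phi)^T\partial u+\sum_lu_l\nabla^2\phi_l\Big\|\prec\delta.$$

Let $\mathcal P_x$ be the Ornstein–Uhlenbeck semigroup and put $\kappa_i=\int_0^\infty e^{-x}\mathcal P_x\nabla z^i_t\,dx$. The Gaussian covariance identity (Nourdin and Peccati 2012) says that $\operatorname{Cov}(z^i_t,U)=\mathbb E[\kappa_i\cdot\nabla U]$. By Jensen's inequality $\kappa_i$ inherits both bounds above. So $\Gamma_{ij}=\kappa_i\cdot\nabla z^j_t$ has mean $\operatorname{Cov}(z^i_t,z^j_t)$, and by (12) its fluctuations are $\prec\delta$.

By (R2) we may centre $z$ at a cost $\prec\delta$. The derivative of $\mathbb E\Psi(\sqrt x\,z+\sqrt{1-x}\,Z,g)$ in $x\in(0,1)$ is then
$$\frac12\sum_{i,j}\mathbb E\big[\partial_i\partial_j\Psi\,(\Gamma_{ij}-\mathbb E\Gamma_{ij})\big]+\frac1{2\sqrt x}\sum_i\mathbb E[\kappa_i\cdot\nabla_g\partial_i\Psi]\prec\frac\delta{\sqrt x}.$$
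Integration proves the first claim. If $v$ is built from $z^j$, the same identity gives $\mathbb E[v_tz^i_t]=\mathbb E[\partial_z\psi\,\Gamma_{ij}]$ up to an error $\prec\delta$. This is $\prec\delta$ because $\partial_z\psi$ is centred. ∎

*Proof of the Proposition.* We first show inductively that every noise is spread. Let $M=r(H)-\mu_P(r)$. The field $v$ has size $1$ by (R2). With $\mathcal J$ the Jacobian in $\phi$, the chain rule gives
$$\mathcal J(Mv)=K_v+ML+MD\,\mathcal Jz.$$
Here $K_v$ occurs only in the $\xi$ component, $D=\operatorname{diag}(\partial_z\psi)$ is a centred multiplier, and $L$ is a finite sum of multipliers times shifts.

Expand $\mathcal Jz$ in the same way through all earlier steps, using (10). Every term other than the first $K_v$ is diffuse by Lemma 4. So is $K_v-\mathbb EK_v$, by (R3). Hence
$$Mv-O\xi\quad\text{is spread, where }O=\mathbb EK_v.$$
We may replace $O$ by any deterministic circulant of norm $\prec1$ whose entries agree with it up to $\prec\delta$, since the difference is diffuse.

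By Lemma 5 and Lemma 1(i), $O_{t,t-j}=\mathbb E\langle Mv,\tau^j\xi\rangle$ up to $\prec\delta$. Apply this first to $v=\tau^j\xi$, for which the argument is uniform in $j$. Lemma 2 shows that
$$M\tau^j\xi-\big(\nu_{P,j}(r)-\mu_P(r)\big)\tau^j\xi$$
is spread. For general $v$, the last claim of Lemma 5 now gives, up to $\prec\delta$,
$$O_{t,t-j}=\mathbb E\langle v,M\tau^j\xi\rangle=\big(\nu_{P,j}(r)-\mu_P(r)\big)c_j.$$
By Lemma 5, $c_j$ is within $\prec\delta$ of $c_j^\circ=\mathbb E[\psi(Z,\phi_{-J},\dots,\phi_J)\xi_{-j}]$. This vanishes at cyclic distances $|j|>k^3$. Therefore $z^+$ in (10) is spread.

For another reduced field $v'$, equation (10) and Lemma 5 give, up to $\prec\delta$,
$$\mathbb E\langle v',r(H)v\rangle=\mu_P(r)\,\mathbb E[v'_0v_0]+\sum_{|j|\le k^3}\big(\nu_{P,j}(r)-\mu_P(r)\big)c_j'c_j. \tag{13}$$
This also holds, uniformly, when $v$ or $v'$ is $\tau^i\xi$ with $|i|\le k^3$.

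Suppose that the covariances of the earlier noises converge. Then Lemma 5 gives the joint limit of the reduced fields, with their second moments. By Lemma 1(iii), $c^\circ$ converges in $\ell^2$ to the coefficients of $v_L$. By Lemma 2, (13) tends to $\sum_\iota\nu_\iota(r)\mathbb E[v'_\iota v_\iota]$. Inserting (10) gives all the scalar products described by (11). These include the covariances of the new noise, which closes the induction.

Finally, the product $\langle\cdot,\cdot\rangle$ of two fields of size $1$ has a gradient of length $\prec\delta$, so it concentrates by (12). ∎

## 5. Perceptron: Learning curve

**Lemma 6.** *Equations (4) and (5) have a solution.*

*Proof.* For $s>0$ and $\sigma\ge0$ minimize
$$\mathbb E\,\ell(Yh)+\frac\lambda2\Big(\frac{\|h_-\|^2}{B+1}+\frac{\|h_+\|^2}B+\frac{\|h_\perp\|^2+(\mathbb E[hG]-\sigma)^2}A\Big).$$
This functional is strictly convex. It is coercive because both outputs occur. Its minimizer satisfies
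$$\mathbb Ey=0,\quad\lambda h_-=(B+1)y_-,\quad\lambda h_+=By_+,\quad\lambda h_\perp=Ay_\perp,\quad\lambda\mathbb E[hG]=\lambda\sigma-A\gamma.$$
The minimizer depends continuously on $(s,\sigma)$. For $h-\mathbb Eh$ this follows from strong convexity, and $\mathbb Eh$ is fixed by the strictly monotone equation $\mathbb Ey=0$.

The first equation in (7) holds, so Gaussian integration by parts gives $\gamma=\lambda\sigma\,\mathbb E[\ell''/(\lambda+A\ell'')]$, where $\ell''=\ell''(Yh)$. It remains to find a common zero of
$$U=(s+A)\,\mathbb E\frac{\ell''}{\lambda+A\ell''}-1,\qquad V=\lambda\sigma-A\gamma-s\sqrt{A'\|y_\perp\|^2+B'\|y_L\|^2}.$$

At $\sigma=0$ we have $\gamma=0$ and $y\ne0$, so $V<0$. Since $y$, $A$, $s^2A'$ and $s^2B'$ are bounded, there is $\sigma_0$ with $V>0$ at $\sigma=\sigma_0$ for all $s$. For $\sigma\le\sigma_0$ the minimizers are bounded in $L^2$. Hence $U\to-1$ as $s\to0$ and $U\to\infty$ as $s\to\infty$, uniformly in $\sigma\le\sigma_0$. The Poincaré–Miranda theorem gives a common zero. There $\sigma>0$ and $\lambda\sigma=(s+A)\gamma$, which yields (4) and (5). ∎

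Fix a solution. We realize it on the ring by orthogonal approximate message passing (Ma and Ping 2017, Rangan *et al* 2019). The use of an iteration to identify a fixed point follows Bolthausen (2014) and, for convex costs, Gerbelot *et al* (2023). The Proposition replaces the rotational invariance used in those works.

**Lemma 7.** *For every small $\zeta>0$ there is a field $\tilde h$, with $\|\partial\tilde h\|\prec1$, which has the following properties. Put $\tilde y^u=-Y'\ell'(Y'(\tilde h+u))$ and $\tilde y=\tilde y^0$.*

*(i) $\mathbb E\tilde y_t=0$, and $\|H\tilde y/\lambda-(\tilde h-\mathbb Eh)\|\le\zeta$ with probability tending to one.*

*(ii) $(Y'_0,\tilde h_0)$ converges in law, with second moments, to a pair $(Y,h^\zeta)$ with $\|h^\zeta-h\|\le\zeta$.*

*(iii) In probability, the numbers $\langle\tilde y,\tau^j\xi\rangle$ converge uniformly in $|j|\le P/2$ to a sequence within $\ell^2$ distance $\zeta$ of $(\mathbb E[y\varepsilon_{-j}])_j$.*

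*(iv) For fixed $|u|\le1$ and $i\in\mathbb Z$, $\langle\tilde y^u,\tau^{N+i}\xi\rangle\to0$ in probability. Also $\limsup\mathbb E\langle\tilde y^u,H\tilde y^u\rangle\le C$, with $C$ independent of $\zeta$.*

*Proof.* By (7), $h$ and $y$ are $C^2$ functions of $Y$ and $\Lambda+\sigma G$, Lipschitz in the latter. These functions extend to $Y\in[-1,1]$. Put $v=\lambda(h-\mathbb Eh)+sy$. Equations (4), (5) and (9) say that $\mathbb Ev=\mathbb E[vG]=0$ and
$$y=\sum_\iota\nu_\iota(r_s)v_\iota-\gamma G,\qquad\gamma^2=\sum_\iota\operatorname{Var}_{\nu_\iota}(r_s)\,\|v_\iota\|^2. \tag{14}$$

Consider first the following recursion in the limiting space of (11). Let $G^0=\eta_0$. Let $h^n,y^n,v^n$ be $h,y,v$ with $G^n$ in place of $G$, and let $-\gamma G^{n+1}$ be the noise of $r_s(H)v^n$. By (14), every $G^n$ is standard and all $v^n$ have the same linear part. Hence
$$\gamma^2\|G^{n+1}-G^n\|^2=\operatorname{Var}_\mu(r_s)\,\|v^n-v^{n-1}\|^2\le\operatorname{Var}_\mu(r_s)\,\|\partial_Gv\|^2\,\|G^n-G^{n-1}\|^2.$$
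The inequality follows from the Hermite expansion and $1-c^l\le l(1-c)$ for $|c|\le1$.

Put $p=A/(s+A)$ and $X=A\ell''/(\lambda+A\ell'')\in[0,1]$. Differentiating (7) gives
$$\partial_Gv=\frac{s\gamma}{1-p}\Big(1-\frac Xp\Big).$$
Its mean vanishes, so $\mathbb EX=p$ and $\|\partial_Gv\|^2\le s^2\gamma^2/(p(1-p))$. Under $\mu$, the variable $sr_s$ takes values in $(0,1]$ and has mean $1-p<1$. Its variance is therefore strictly less than $p(1-p)$. So the differences $v^n-v^{n-1}$ tend to zero geometrically. By (11) and (14),
$$Hy^n-\lambda(h^n-\mathbb Eh)=(H+s)y^n-v^n=-(x+s)\big(r_s-\mu(r_s)\big)\otimes(v^n-v^{n-1})\to0.$$

Now fix a large $n$. Replace $\Lambda$ by an affine function of finitely many innovations that is close to it in $L^2$. Replace $r_s$ by a polynomial that is close to it in each $L^2((1+x^2)\nu_\iota)$. This is possible because of the exponential moments. Run the $n$ steps on the ring. At each step subtract a constant and a multiple of the current noise, so that $v$ is reduced.

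The Proposition applies. Its limits depend continuously on the two approximations, by induction over the steps, and the subtractions vanish in the ideal recursion. In the last step add a constant to $\Lambda$ so that $\mathbb E\tilde y_t=0$ exactly, and call the resulting field $\tilde h$. By strict monotonicity this constant converges to a limit that is as small as we wish. This proves (i) and (ii).

Each $\tilde y^u$ is the sum of a constant, a reduced field and a multiple of the last noise, with bounds independent of $\zeta$. Its products with $\tau^j\xi$ concentrate by (12), and their means were found in the proof of the Proposition. Since $N$ and $P-N$ tend to infinity, this gives (iii) and the first part of (iv). The second part follows from (11) and $\mathbb E\langle1,H1\rangle\to\theta$. ∎

*Proof of Theorem 1.* A pair $(w,b)$ of cost at most $\ell(0)+1$ has $|w|\le C$. By Lemma 1(ii), and because both outputs occupy a positive fraction of the sites, it also has $|b|\le C\sqrt{\ln P}$. We restrict attention to pairs with these bounds.

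Put $W=d*w$, a sequence indexed by $j\ge1$. Then $w^T\Sigma w=|W|^2$. By (1) and Lemma 1(ii), we may replace the fields by $\mathbf h=b+W*\xi$ and the outputs by $Y'$. This changes the fields in norm, and the cost, by $o(1)$ uniformly.

Let $c_j=\langle\tilde y,\tau^j\xi\rangle$. Define $W^\circ_j=c_j/\lambda$ for $1\le j\le N$, and $W^\circ_j=0$ otherwise. Then $W^\circ*\xi=H\tilde y/\lambda$, and Lemma 7 gives
$$\lambda|W^\circ|^2=\mathbb E[yh]+O(\zeta). \tag{15}$$
We have $\langle\tilde y,1\rangle\prec\delta$. Also $|W_{N+i}|\le C\sum_{l\ge i}|d_l|$, which is summable in $i$, while the $c_j$ are bounded and $c_{N+i}\to0$. Therefore $\langle\tilde y,\mathbf h\rangle=\lambda W\cdot W^\circ+o(1)$.

Introduce the convexity remainder
$$R_t=\ell(Y'_t\mathbf h_t)-\ell(Y'_t\tilde h_t)+\tilde y_t(\mathbf h_t-\tilde h_t)\ge0.$$
Completing the square gives, uniformly and with probability tending to one,
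$$E(w,b)=\mathcal E(\lambda)+\langle R,1\rangle+\frac\lambda2|W-W^\circ|^2+O(\zeta). \tag{16}$$

Choose $b=\mathbb Eh$, and let $w$ be the restriction of $a*W^\circ$ to the lags $1,\dots,N$. The discarded part has $\ell^1$ norm at most $\sum_{i\ge0}|W^\circ_{N-i}|\sum_{l>i}|a_l|=o(1)$. For this pair $W-W^\circ$ is $o(1)$ in $\ell^1$, and $\|\mathbf h-\tilde h\|=O(\zeta)$. So its cost is $\mathcal E(\lambda)+O(\zeta)$. Together with (16) this proves (a). It also shows that every approximate minimizer satisfies
$$\langle R,1\rangle+|W-W^\circ|^2=O(\zeta). \tag{17}$$

Since $\ell''>0$, (17) forces $\mathbf h_t$ to be close to $\tilde h_t$ at all but a small fraction of sites. Empirical averages of smooth functions of $(Y',\tilde h)$ concentrate by (12). Lemma 7(ii) now proves (b), because by (7) the law of $Yh$ has no atoms.

Next we locate $b$. Convexity gives
$$R_t\ge(\tilde y_t-\tilde y^u_t)(\mathbf h_t-\tilde h_t-u).$$
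Insert $\mathbf h-\tilde h=b-\mathbb Eh+(W-W^\circ)*\xi+O(\zeta)$ and average over $t$. By Lemma 7(iv) and (17), the term containing $W-W^\circ$ is $O(\sqrt\zeta)$ in probability. Hence
$$(b-\mathbb Eh-u)\,\langle\tilde y-\tilde y^u,1\rangle\le O(\sqrt\zeta).$$
For fixed $u\neq0$ the second factor has the sign of $u$ and stays away from zero. Letting $\zeta\to0$ and then $u\to0$ from both sides gives $b\to\mathbb Eh$.

On an independent realization the field at site $0$ is $b+\sum_jW_j\varepsilon_{-j}$. By (17), replacing $W$ by $W^\circ$ changes it by $O(\sqrt\zeta)$ in $L^2$. Split the sum at a large fixed lag.

By Lemma 7(iii), the first part is close to $y_-/\lambda$. The second part has uniformly small coefficients, and by (8) and (15) its variance is close to $\Delta$. By Lemma 1(iii), used with a large fixed $k$, we may replace $\varepsilon$ and $Y$ by bounded sequences of finite range at a small cost in $L^2$. After deleting a bounded number of small terms, the second part is independent of the first part and of $Y$. It is approximately Gaussian by the central limit theorem for finitely dependent arrays.

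So the output and the field converge jointly to $(Y,\ \mathbb Eh+y_-/\lambda+\sqrt\Delta\,G)$. Since $\Delta>0$ by (5) and (9), this proves (c). ∎

## 6. Storage capacity

Schröder *et al* (1996) located the capacity by minimizing a linear cost. We use the same cost, with bounded weights. Say that the source is *storable at load $\alpha$* if for every $\zeta>0$ there is $C$ such that, with probability tending to one, some $(w,b)$ with $|w|\le C$ satisfies
$$\frac1P\sum_t(1-Y_th_t)^+\le\zeta.$$
Additional weights can be set to zero, so this property is monotone in $\alpha$ and defines a capacity $\alpha_c$. With $\rho$ from Lemma 3, introduce the convex cone
$$\mathcal C=\Big\{h\in L^2:\ \mathbb E[hG]\ge\sqrt{(\theta^{-1}-1)\|h_\perp\|^2+(\rho^{-1}-1)\|h_+\|^2}\Big\}.$$

**Theorem 2.** *Assume (S1), (S2) and $\alpha>1$, and let $\ell$ be as in Section 2. Then*
$$\lim_{\lambda\to0}\mathcal E(\lambda)=\inf_{h\in\mathcal C}\mathbb E\,\ell(Yh).$$
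*The source is storable at load $\alpha$ if and only if $\inf_{h\in\mathcal C}\mathbb E(1-Yh)^+=0$.*

*Proof.* The limit exists because $\mathcal E$ is monotone in $\lambda$. By (9) and Cauchy–Schwarz,
$$\frac{s^2A'}{A^2}=\frac{\mu\big((xr_s)^2\big)}{\mu(xr_s)^2}-1\ge\frac1\theta-1,$$
and likewise $s^2B'/B^2\ge\rho^{-1}-1$. So (4) and (5) place $h$ in $\mathcal C$. Since $\mathbb E[yh]\ge0$ by (8), $\mathcal E(\lambda)$ is at least the infimum.

For $h'\in\mathcal C$, convexity gives $\mathcal E(\lambda)\le\mathbb E\,\ell(Yh')+\mathbb E[yh']$. Since $\mathcal E(\lambda)\le\ell(0)$, equation (8) shows that $\|y_-\|$ and $\lambda^2\Delta$ tend to zero with $\lambda$.

If $s$ stays away from zero, then (5), (6) and (9) give $y\to0$ in $L^2$. Otherwise pass to a subsequence with $s\to0$. Along it $A'\to\theta/(1-\theta)$ and $B'\to\rho/(1-\rho)$. By (5), Cauchy–Schwarz and the definition of $\mathcal C$,
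$$\mathbb E[yh']\le\|y_\perp\|\|h'_\perp\|+\|y_L\|\|h'_+\|-\gamma\,\mathbb E[h'G]+o(1)\le o(1).$$
This proves the formula.

For the logistic cost we have $(1-x)^+\le2\ell(x)$ and $\ell(cx)\le e^{-c}+c(1-x)^+$ for $c>0$. Hence storability is equivalent to $\mathcal E(0+)=0$. The same inequalities show that the two infima over the cone vanish together. ∎

Linear functions of the past are free in $\mathcal C$. The overlap of the examples appears only through the coefficient of $\|h_+\|^2$. By Lemma 3, $\mathcal C$ is contained in the cone obtained by setting $\rho=\theta$, whatever the source.

For the biased sequences simulated by Schröder *et al* (1996), the criterion involves only two real variables.

**Corollary.** *Let $Y_t=S_t$ be independent bits of mean $m\in(-1,1)$, and let $\alpha>1$. For real $c_{+1},c_{-1}$ put $h=Y(YG+c_Y)^+$. The source is storable if, for some $c_{\pm1}$,*
$$\mathbb E[hG]^2>(1-\theta)\operatorname{Var}h+\Big(\frac\theta\rho-1\Big)\mathbb E[h\varepsilon_0]^2. \tag{18}$$
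*It is not storable if the opposite strict inequality holds for all $c_{\pm1}$.*

*Proof.* Conditional expectation given $(Y,G)$ preserves $\mathcal C$ and does not increase the cost. Let $q(h)$ be the right side of (18). For functions of $(Y,G)$, membership of $\mathcal C$ reads $\mathbb E[hG]\ge\sqrt{q(h)}$.

The convex form $q$ attains its minimum on the set $\{Yh\ge0,\ \mathbb E[hG]=1\}$. By the first order condition, the minimizer is a positive multiple of some $Y(YG+c_Y)^+$. If the minimum is below $1$, then $h+uY\in\mathcal C$ for small $u>0$, and a multiple of it has zero linear cost.

Conversely, let the linear costs of $h_n\in\mathcal C$ tend to zero. Then $\mathbb E[h_nG]$ stays away from zero, and $h_n/\mathbb E[h_nG]$ is bounded in $L^2$. A weak limit lies in the set above and has $q\le1$. ∎

## 7. Summary

We have obtained the training error, the generalization error and the storage capacity of a perceptron that learns from one record of a time series, placed on a ring, with $\alpha>1$. The results hold for every fixed source satisfying (S1) and (S2). The errors refer to the penalized cost (2), and the capacity to bounded weights and vanishing linear cost. The overlap of the examples enters the learning curve through two universal functions $A$ and $B$, and the capacity through one number $\rho\le1/\alpha$.

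Equation (3) determines $\rho$, but we have no closed form for it. As a rough check one can insert the approximation $\rho\approx1-e^{-\theta}$, which we do not prove. Then (18) gives $\alpha_c\approx1.69$ for fair bits and $\alpha_c\approx1.94$ for $m=0.4$. The simulations of Schröder *et al* (1996), made without a threshold $b$, gave $1.70\pm0.02$ and $1.95\pm0.03$.

Our proof does not cover open strings, teachers whose memory grows with $N$, or the learning curve for plain weight decay with correlated inputs. Nor does it treat storage with exactly zero errors and unbounded weights.

## References

Basak A, Bose A and Sen S 2014 *Bernoulli* **20** 1234

Berk K N 1974 *Ann. Statist.* **2** 489

Bolthausen E 2014 *Commun. Math. Phys.* **325** 333

Bryc W, Dembo A and Jiang T 2006 *Ann. Probab.* **34** 1

Candès E J and Sur P 2020 *Ann. Statist.* **48** 27

Chatterjee S 2009 *Probab. Theory Relat. Fields* **143** 1

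Cover T M 1965 *IEEE Trans. Electron. Comput.* **EC-14** 326

Dudeja R, Lu Y M and Sen S 2023 *Ann. Probab.* **51** 1616 (arXiv:2204.04281)

Eisenstein E, Kanter I, Kessler D A and Kinzel W 1995 *Phys. Rev. Lett.* **74** 6

Esmaili Mallory M, Huang K H and Austern M 2025 Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation *Proc. Conf. on Learning Theory*

Gardner E 1988 *J. Phys. A: Math. Gen.* **21** 257

Gerbelot C, Abbara A and Krzakala F 2023 *IEEE Trans. Inf. Theory* **69** 1824

Gorini N, Jones C, Kunisky D and Pesenti L 2026 Universality of first-order methods on random and deterministic matrices, arXiv:2604.11729

Ing C-K and Wei C-Z 2005 *Ann. Statist.* **33** 2423

Ma J and Ping L 2017 *IEEE Access* **5** 2020

Nourdin I and Peccati G 2012 *Normal Approximations with Malliavin Calculus* (Cambridge: Cambridge University Press)

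Pisier G 1986 in *Probability and Analysis* (Lecture Notes in Mathematics 1206) (Berlin: Springer) p 167

Rangan S, Schniter P and Fletcher A K 2019 *IEEE Trans. Inf. Theory* **65** 6664

Schröder M, Kinzel W and Kanter I 1996 Training a perceptron by a bit sequence: Storage capacity, arXiv:cond-mat/9607040

Seung H S, Sompolinsky H and Tishby N 1992 *Phys. Rev. A* **45** 6056

Shcherbina M and Tirozzi B 2003 *Commun. Math. Phys.* **234** 383

Sur P and Candès E J 2019 *Proc. Natl Acad. Sci. USA* **116** 14516

Wang T, Zhong X and Fan Z 2024 *Ann. Appl. Probab.* **34** 3943 (arXiv:2206.13037)

Wu W B 2005 *Proc. Natl Acad. Sci. USA* **102** 14150
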